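\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\BN}{\mathrm{BN}}

\title{Splitting the Window Gives a Short Proof of the\\
Exact Local Region Count in Piecewise-Affine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recent analysis of training-time batch normalization (BN) by Qi, Wei, Yu, Shen, Murino and Beyan rests on an exact formula: hyperplanes in general position divide an open convex window into as many regions as there are subfamilies with a common point in the window. We give a short proof of this formula. We split the window along one hyperplane and apply induction to the two halves. General position passes to the halves automatically, and the induction step reduces to one observation: an intersection of the other hyperplanes reaches both halves exactly when it meets the splitting hyperplane inside the window. The proof needs no restricted arrangement, no change of dimension, no Euler characteristic and no external counting theorem. From it we recover, under the original assumptions, their comparison theorem for expected region counts, their lower bound for BN layers, and their count in deeper layers. The same induction also gives the classical count for degenerate arrangements, including a BN layer at initialization.
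\end{abstract}

\section{Introduction}\label{sec:intro}

Batch normalization (BN)~\citep{ioffe} centers and rescales each pre-activation using the statistics of a mini-batch. When the activation is continuous and piecewise affine (CPA), this moves the hyperplanes on which the neurons switch from one affine piece to another. It therefore changes the number of affine regions near the data.

\citet{qi} quantify this effect through the identity
\begin{equation}\label{eq:intro}
N=1+f_1+\dots+f_d .
\end{equation}
Here $N$ counts the regions into which hyperplanes in general position divide a nonempty open convex window in $\R^d$, and $f_k$ counts the sets of $k$ hyperplanes with a common point in the window. Their comparison theorem for networks with and without BN (Theorem~9 there) follows by taking expectations, so its difficulty lies entirely in \eqref{eq:intro} (Lemma~4 there). Their lower bound for BN layers and their count in deeper layers also depend on \eqref{eq:intro}.

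They prove \eqref{eq:intro} by deletion and restriction. This method builds a new arrangement inside one hyperplane, matches its regions with certain old regions, and checks that the new arrangement is again in general position. Other known routes introduce an Euler characteristic or a theory of shattered sets. We ask:
\begin{quote}
\emph{Can the regions be counted using only the given hyperplanes, in the given space?}
\end{quote}

They can, if the induction shrinks the window. The formula is asserted for all open convex windows, and the two halves into which a hyperplane cuts such a window are again open and convex. We obtain the following.
\begin{itemize}
\item \textbf{A short proof of the exact local count.}
Theorem~\ref{thm:count} establishes \eqref{eq:intro} in every dimension and for every open convex window, bounded or not. The proof is one induction whose step is a two-case identity.

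\item \textbf{The BN results at full strength.}
We deduce the lower bound by standardized offsets (Corollary~\ref{cor:bn}) and the comparison theorem (Theorem~\ref{thm:comparison}). These two deductions are due to \citet{qi}, and we include them so that no result of that paper has to be assumed.

\item \textbf{A shorter transfer through depth.}
Proposition~\ref{prop:transfer} compares sign patterns directly, which replaces their argument with open maps and connected fibres.
\end{itemize}

Section~\ref{sec:related} describes earlier proofs and the ideas we borrow, and Section~\ref{sec:prelim} fixes notation. All proofs are in Section~\ref{sec:main}, and Section~\ref{sec:examples} works through two examples. Sections~\ref{sec:discussion}--\ref{sec:conclusion} compare the proofs, state the limits of our claims, and conclude.

\section{Related Work}\label{sec:related}

Two lines of work are relevant: the geometry of BN, which supplies the statements, and the enumeration of regions, which supplies the proofs we compare against.

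\subsection{Batch Normalization and Partition Geometry}

\citet{balestriero} observed that BN without a learned shift makes the ReLU hyperplanes of a layer pass through the batch centroid. \citet{qi} allow learned parameters and several breakpoints, and relate the resulting offsets to local region counts. The framework and all statements about BN below come from their paper.

\subsection{Counting Regions in a Convex Set}

Formula \eqref{eq:intro} is a general-position case of the dissection theory of \citet{zas75,zas77}, which uses Euler characteristics and M\"obius functions. Deletion and restriction is the standard elementary alternative \citep{stanley}. It is applied to arrangements in open convex sets by \citet{dpw} and by \citet{qi}. For the whole space one can also count regions through their lowest points \citep[Section~6.1]{matousek} or nearest points \citep{kabluchko}. In a window these points may fall on the boundary, so those arguments need a further construction.

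Another route uses set systems. The sign vectors of a generic arrangement in a convex set form a lopsided, or shattering-extremal, system \citep{lawrence83,moran,mw}; see \citet{bcdk} for the history. One can then derive \eqref{eq:intro} from the sandwich theorem \citep{pajor,br}, which places the size of a set system between its numbers of strongly shattered and of shattered sets.

Our proof combines two existing ideas. Splitting by the sign of one coordinate and applying induction to both parts is the usual proof of Pajor's inequality, the upper half of the sandwich theorem. The identity \eqref{eq:split} below expresses the additivity of the Euler characteristic under a single cut, as used for example by \citet{lawrence97}. Deletion and restriction applies this identity to the regions. We apply it to the intersections, where it makes the splitting induction exact at each step.

\section{Preliminaries and Geometric Framework}\label{sec:prelim}

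Only Section~\ref{sec:arr} is needed for the counting formula. Section~\ref{sec:layer} sets up its application to networks.

\subsection{Arrangements, windows, and local counts}\label{sec:arr}

\paragraph{Notation.}
For a set $C$, put $[C]:=1$ if $C\neq\varnothing$ and $[C]:=0$ otherwise. An \emph{arrangement} is a finite family $\cH=(H_a)_{a\in\Lambda}$ of affine hyperplanes of $\R^d$. The two open half-spaces bounded by $H_a$ are $H_a^+$ and $H_a^-$. A \emph{window} is an open convex set $K\subseteq\R^d$, which we allow to be empty. For $S\subseteq\Lambda$ let
\[
F_S:=\bigcap_{a\in S}H_a,\qquad K_S:=K\cap F_S,
\]
with $F_\varnothing=\R^d$ and $K_\varnothing=K$.

\paragraph{Local counts.}
Let $N(\cH,K)$ be the number of connected components of $K\setminus\bigcup_aH_a$, and let
\[
f_k(\cH,K):=\sum_{S\subseteq\Lambda,\ |S|=k}[K_S].
\]
In particular, $f_0=1$ for a nonempty window.

\paragraph{General position.}
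The arrangement is \emph{in general position in $K$} if
\begin{equation}\tag{GP}\label{eq:gp}
K_S\neq\varnothing\quad\Longrightarrow\quad
\text{the normals of }H_a,\ a\in S,\text{ are linearly independent}.
\end{equation}
For $|S|\le d$ this is condition (G1) of \citet{qi}. For $|S|>d$ it says that $K_S=\varnothing$, which is their condition (G2). Removing hyperplanes or shrinking the window preserves \eqref{eq:gp}.

\subsection{A hidden layer with and without batch normalization}\label{sec:layer}

\paragraph{Batch and window.}
A reference mini-batch $\cB$ has representations $u^{(1)},\dots,u^{(M)}\in\R^d$ at the input of the layer. Let $\bar u$ be their mean, $s_k^2:=\frac1M\sum_i(u^{(i)}_k-\bar u_k)^2$ their coordinate variances, and $s_{\max}:=\max_ks_k$. For $r>0$ we use the window $B:=\{u:\|u-\bar u\|_\infty<r\}$.

\paragraph{Switching hyperplanes.}
The layer has $n$ neurons with weights $w_j\neq0$ and biases $b_j$, and the activation has breakpoints $\tau_1<\dots<\tau_Q$. Let $\Lambda$ consist of the $nQ$ pairs $a=(j,q)$. Without BN, the arrangement $\cA$ of the layer consists of
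\[
H_a:=\{u:\langle w_j,u\rangle+b_j=\tau_q\}.
\]
BN subtracts the batch mean $\langle w_j,\bar u\rangle+b_j$ of the pre-activation, which cancels the bias, and outputs
\[
\gamma_j\frac{\langle w_j,u-\bar u\rangle}{\sqrt{v_j+\varepsilon}}+\beta_j,
\qquad
v_j:=\frac1M\sum_{i=1}^M\langle w_j,u^{(i)}-\bar u\rangle^2,
\]
where $\gamma_j\neq0$ and $\varepsilon>0$. Setting the output equal to $\tau_q$ gives the arrangement $\cA^{\BN}$, with members
\begin{equation}\label{eq:bn}
H_a^{\BN}:=\bigl\{u:\langle w_j,u-\bar u\rangle=\delta_a\sqrt{v_j+\varepsilon}\bigr\},
\qquad
\delta_a:=\frac{\tau_q-\beta_j}{\gamma_j}.
\end{equation}

\section{Local Partition Geometry by Window Splitting}\label{sec:main}

Section~\ref{sec:count} contains the whole proof of the counting formula. Sections~\ref{sec:offsets}--\ref{sec:depth} derive its consequences for networks, and Section~\ref{sec:degenerate} removes the assumption of general position.

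\subsection{Exact local region counts}\label{sec:count}

\begin{theorem}[Exact local count; Lemma~4 of \citealp{qi}]\label{thm:count}
If $\cH$ is in general position in a window $K\subseteq\R^d$, then
\[
N(\cH,K)=\sum_{S\subseteq\Lambda}[K_S]=\sum_{k=0}^df_k(\cH,K).
\]
\end{theorem}

\begin{proof}
The two sums agree because $K_S=\varnothing$ for $|S|>d$. We prove the first equality for all windows by induction on $|\Lambda|$. If $\Lambda=\varnothing$, both sides are $[K]$.

Otherwise fix $a\in\Lambda$, and let $\cH'$ be $\cH$ without $H_a$. The set $K\setminus H_a$ is the disjoint union of the windows $K\cap H_a^+$ and $K\cap H_a^-$, and $\cH'$ satisfies \eqref{eq:gp} in both. Hence
\begin{equation}\label{eq:halves}
\begin{aligned}
N(\cH,K)&=N(\cH',K\cap H_a^+)+N(\cH',K\cap H_a^-)\\
&=\sum_{S\subseteq\Lambda\setminus\{a\}}\bigl([K_S\cap H_a^+]+[K_S\cap H_a^-]\bigr).
\end{aligned}
\end{equation}
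It remains to check, for each $S\subseteq\Lambda\setminus\{a\}$, that
\begin{equation}\label{eq:split}
[K_S\cap H_a^+]+[K_S\cap H_a^-]=[K_S]+[K_{S\cup\{a\}}].
\end{equation}
If the convex set $K_S$ misses $H_a$, it is empty or lies in one of the half-spaces, and both sides equal $[K_S]$. If it contains a point $p\in H_a$, then \eqref{eq:gp} for $S\cup\{a\}$ gives a vector $z$ orthogonal to the normals indexed by $S$ but not to the normal of $H_a$. For small $t>0$, the points $p\pm tz$ lie in $K_S$ and in opposite half-spaces, so both sides equal $2$.
\end{proof}

\subsection{Lower bounds from standardized offsets}\label{sec:offsets}

By Theorem~\ref{thm:count}, each subfamily for which we can exhibit a common point in the window adds one to a lower bound on the count. For $a=(j,q)$ put
\[
\widehat w_a:=\frac{w_j}{\|w_j\|_1},
\qquad
\eta_a:=|\delta_a|\Bigl(s_{\max}^2+\frac{\varepsilon}{\|w_j\|_1^2}\Bigr)^{1/2}.
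\]
For $S\subseteq\Lambda$, let $\widehat W_S$ be the matrix with rows $\widehat w_a$, $a\in S$, and let $\eta_S:=(\eta_a)_{a\in S}$. Write $\sigma_k$ for the $k$th largest singular value. Let $G_1$ count the indices with $\eta_a<r$. For $2\le k\le d$, let $G_k$ count the $k$-element sets $S$ with $\|\eta_S\|_2<r\,\sigma_k(\widehat W_S)$. None of these numbers involves the biases or $\bar u$.

\begin{corollary}[A bound uniform in the biases; Proposition~7 of \citealp{qi}]\label{cor:bn}
If $\cA^{\BN}$ is in general position in $B$, then
\[
N(\cA^{\BN},B)\ge1+G_1+\dots+G_d .
\]
Without BN, any weights and any batch admit biases with $N(\cA,B)=1$.
\end{corollary}

\begin{proof}
The triangle inequality in $\R^M$ gives $\sqrt{v_j}\le\sum_k|w_{jk}|s_k\le s_{\max}\|w_j\|_1$. Thus \eqref{eq:bn} has the form $\langle\widehat w_a,u-\bar u\rangle=c_a$ with $|c_a|\le\eta_a$. If $\eta_a<r$, the point $\bar u+c_a\operatorname{sign}(w_j)$ lies in $H_a^{\BN}\cap B$. If $S$ is counted by $G_k$, then $\sigma_k(\widehat W_S)>0$, so the pseudoinverse $\widehat W_S^\dagger$ is a right inverse of operator norm $1/\sigma_k(\widehat W_S)$. The point $\bar u+\widehat W_S^\dagger(c_a)_{a\in S}$ then lies on every $H_a^{\BN}$ with $a\in S$. Its Euclidean distance from $\bar u$ is less than $r$, so it lies in $B$. Hence $f_k(\cA^{\BN},B)\ge G_k$ for $1\le k\le d$, and Theorem~\ref{thm:count} gives the bound.

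Without BN, take $b_j>\tau_Q-\langle w_j,\bar u\rangle+r\|w_j\|_1$. Every pre-activation then exceeds $\tau_Q$ throughout $B$, so no hyperplane meets $B$.
\end{proof}

\subsection{Comparison of expected local counts}\label{sec:comparison}

Now let the parameters of both models be random, with arbitrary laws, and condition on the reference batch $\cB$. Each model has its own centroid, and hence its own window $B$ of radius $r$. Write $N,f_k$ for the counts of $\cA$ and $N^{\BN},f_k^{\BN}$ for those of $\cA^{\BN}$, each in its own window. The local region density is the region count divided by $(2r)^d$.

\begin{theorem}[Reduction of the comparison; Theorem~9 of \citealp{qi}]\label{thm:comparison}
Suppose that each arrangement is almost surely in general position in its window. Then
\[
\mathbb E[N\mid\cB]=\sum_{k=0}^d\mathbb E[f_k\mid\cB],
\qquad
\mathbb E[f_k\mid\cB]=\sum_{\substack{S\subseteq\Lambda\\|S|=k}}
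\mathbb P\Bigl(B\cap\bigcap_{a\in S}H_a\neq\varnothing\Bigm|\cB\Bigr),
\]
and the same identities hold with BN. In either model, the term of a set $S$ with two indices from one neuron is zero. If $\mathbb E[f_k^{\BN}\mid\cB]\ge\mathbb E[f_k\mid\cB]$ for $1\le k\le d$, then the expected count and the expected density are at least as large with BN as without it.
\end{theorem}

\begin{proof}
Take conditional expectations in Theorem~\ref{thm:count} and in the definition of $f_k$. Two hyperplanes of one neuron are different level sets of the same function, so they are disjoint. For the last claim, add the $d$ inequalities, use $f_0=f_0^{\BN}=1$, and divide by $(2r)^d$ for the densities.
\end{proof}

\subsection{Transfer through parent affine regions}\label{sec:depth}

\begin{proposition}[Affine maps preserve local counts]\label{prop:transfer}
Let $\Omega\subseteq\R^D$ be convex, let $\varphi:\R^D\to\R^d$ be affine of any rank, and let $\cH$ be any arrangement in $\R^d$. Then $\Omega\setminus\bigcup_a\varphi^{-1}(H_a)$ and $\varphi(\Omega)\setminus\bigcup_aH_a$ have equally many connected components.
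\end{proposition}

\begin{proof}
For a sign pattern $e\in\{+,-\}^\Lambda$, let $P_e:=\bigcap_aH_a^{e_a}$. These sets are disjoint, open and convex, and they cover $\R^d\setminus\bigcup_aH_a$. The components in question are therefore the nonempty sets $\Omega\cap\varphi^{-1}(P_e)$ and the nonempty sets $\varphi(\Omega)\cap P_e$, respectively. For each $e$, the second set is the image of the first, so they are empty or nonempty together.
\end{proof}

To apply this to a deeper layer, let $R\subseteq\R^D$ be a \emph{parent region}: an open convex region of the input space on which the preceding layers agree with one affine map $\varphi$. Let $E:=\varphi(\R^D)$, and let $m\ge1$ be its dimension. For $u_0\in\varphi(R)$ put
\[
\Omega_R:=\{x\in R:\|\varphi(x)-u_0\|_\infty<r\},
\qquad
B_R:=\varphi(\Omega_R).
\]

\begin{corollary}[Counts in deeper layers; Proposition~11(ii) of \citealp{qi}]\label{cor:depth}
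The preimages $\varphi^{-1}(H_a)$ divide $\Omega_R$ into as many regions as $\cH$ divides $B_R$. Suppose that no $H_a$ contains $E$, and let $\cH_E$ consist of the distinct nonempty sets $H_a\cap E$. If $\cH_E$ is in general position in $B_R$, within $E$, this number is $\sum_{k=0}^mf_k(\cH_E,B_R)$.
\end{corollary}

\begin{proof}
The set $\Omega_R$ is open and convex, so its image $B_R$ under the affine surjection $\varphi:\R^D\to E$ is a window in $E$. Apply Proposition~\ref{prop:transfer}, and then Theorem~\ref{thm:count} in $E$.
\end{proof}

\subsection{Counts without general position}\label{sec:degenerate}

In the proof of \eqref{eq:split}, general position served only to provide a direction in $F_S$ that leaves $H_a$. Discarding the sets with $F_S\subseteq H_a$ therefore gives a formula for every arrangement. Let $\Lambda=\{1,\dots,L\}$, and call $S\subseteq\Lambda$ \emph{admissible} if
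\[
F_{S\cap\{1,\dots,i-1\}}\not\subseteq H_i\qquad\text{for }i=1,\dots,L .
\]
This notion does not depend on the window.

\begin{proposition}[Exact count for arbitrary arrangements]\label{prop:nbc}
For every arrangement $\cH$ and every window $K$,
\[
N(\cH,K)=\sum_{S\ \mathrm{admissible}}[K_S].
\]
\end{proposition}

\begin{proof}
Repeat the induction of Theorem~\ref{thm:count} with $a=L$. The sum in \eqref{eq:halves} now runs over the sets $S$ admissible for $\cH'$. If $F_S\subseteq H_L$, the term of $S$ is zero. Otherwise \eqref{eq:split} holds as before, with $z:=p'-p$ for any $p'\in F_S\setminus H_L$. The sets $S$ and $S\cup\{L\}$ arising in this second case are, by definition, exactly the sets admissible for $\cH$.
\end{proof}

\begin{remark}[Relation to broken circuits]
The admissible sets with $F_S\neq\varnothing$ are the no-broken-circuit sets, where a circuit is broken by deleting its largest element. Proposition~\ref{prop:nbc} is thus a known form of Zaslavsky's count. For cones, \citet[Equation~(1)]{db} derives it from theorems of Zaslavsky and Rota on M\"obius functions.
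\end{remark}

\section{Worked Examples}\label{sec:examples}

\paragraph{Three lines in a square.}
Let $K=(-1,1)^2$, and let $H_1,H_2,H_3$ be the lines $x=0$, $y=0$ and $x+2y=\frac32$. Split along $H_3$. The square $K_\varnothing$ and the vertical segment $K_{\{1\}}$ meet $H_3$, so each is counted in both halves. The horizontal segment $K_{\{2\}}$ and the origin $K_{\{1,2\}}$ are counted in the lower half only. The lower half thus has four regions and the upper half has two, in agreement with $1+f_1+f_2=1+3+2$.

\paragraph{BN at initialization.}
For ReLU with $\beta=0$, all $n$ hyperplanes \eqref{eq:bn} contain $\bar u$, so \eqref{eq:gp} fails when $n>d$. Suppose that every set of at most $d$ weight vectors is independent. If $S$ contains at least $d$ of the first $n-1$ indices, these hyperplanes intersect in $\{\bar u\}\subseteq H_n$, and $S$ is not admissible. Every other $S$ is admissible by independence. Since each $F_S$ contains $\bar u\in B$, Proposition~\ref{prop:nbc} gives
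\[
N(\cA^{\BN},B)=2\sum_{k=0}^{d-1}\binom{n-1}{k}.
\]
This is the classical count for central arrangements \citep{cover}, which \citet{qi} quote separately because their formula excludes this case.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:proofs} lists what each route to Theorem~\ref{thm:count} must establish when it is written out from first principles.

\begin{table}[ht]
\caption{Intermediate statements needed by four proofs of the exact local count.}
\label{tab:proofs}
\centering
\begin{tabular}{lp{0.64\linewidth}}
\toprule
Route & What has to be shown\\
\midrule
Deletion and restriction &
Each region met by $H_a$ splits in two. These regions correspond to the regions of an arrangement of traces in $H_a$. The traces meeting the window are distinct hyperplanes in general position. Their intersections correspond to subfamilies containing $H_a$.\\
\addlinespace
Euler characteristic &
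There is an additive invariant with value $(-1)^{\dim C}$ on the relevant relatively open convex sets $C$. Regions are such sets. Inclusion--exclusion then produces signs, which cancel by general position.\\
\addlinespace
Shattering &
Regions correspond to sign vectors. Both inequalities of the sandwich theorem hold. A shattered set $S$ has $K_S\neq\varnothing$, and a set with $K_S\neq\varnothing$ is strongly shattered.\\
\addlinespace
Window splitting &
Component counts add over two disjoint open sets, and identity \eqref{eq:split} holds.\\
\bottomrule
\end{tabular}
\end{table}

Deletion and restriction is the closest in length, and the double induction of \citet{qi} can be reduced to a single one. Even then, it must compare the regions of two different arrangements and prove that general position survives restriction. Window splitting avoids both tasks. The remaining hyperplanes and their normals never change, so the hypothesis is inherited by inclusion of windows. Once a hyperplane is present, no individual region is examined, and the convexity of the regions is not needed as a separate fact.

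Each assumption has one visible role in the induction step. Convexity forces a set $K_S$ that reaches both halves to meet $H_a$. Openness and general position force a set $K_S$ that meets $H_a$ to reach both halves.

\section{Limitations}\label{sec:limitations}

\paragraph{The contribution is the proof.}
The counting formulas and their consequences for BN are known, and Proposition~\ref{prop:transfer} uses only the standard description of regions by sign vectors. We do not know of an earlier appearance of the proof of Theorem~\ref{thm:count}. Its ingredients are classical, however, and an argument this short may have been noticed before.

\paragraph{The comparison remains conditional.}
As in \citet{qi}, the last claim of Theorem~\ref{thm:comparison} assumes an ordering of the expected numbers of cuts and intersections. We do not address whether training produces that ordering. The count in deeper layers likewise concerns a single parent region.

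\section{Conclusion}\label{sec:conclusion}

Splitting the window along one hyperplane reduces the exact local count to the two-case identity \eqref{eq:split}. This gives a self-contained proof of the comparison theorem of \citet{qi}, together with their lower bound for BN layers and their count in deeper layers, without additional assumptions. The same induction covers degenerate arrangements, so generic layers and layers at initialization are counted by one argument.

\end{document}
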